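\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[square,numbers,sort]{natbib}
\usepackage{xspace,amsmath,amsthm,amssymb}

\SetKwInOut{KwParam}{Parameters}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nsw}{\operatorname{NSW}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mom}[1]{\left\|#1\right\|_{L^\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\beps}{\overline{\epsilon}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{Barrier-Greedy\xspace}

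\begin{document}\allowdisplaybreaks

\title{Optimal Nash Welfare Guarantees in Every Round\\ of Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-agent bandit problem of Hossain, Micha, and Shah, in which a learner seeks the distribution over $K$ arms that maximizes the product of the expected rewards of $N$ agents. Known guarantees bound the additive loss in this product, summed over the rounds. They allow very unfair rounds at arbitrarily late times, and they can be vacuous for a number of rounds exponential in $N$. We give an efficient, horizon-independent algorithm with a multiplicative guarantee for every round. In expectation, the \emph{worst} policy it uses from round $t$ onward achieves a $1-\Oh(\sqrt{HK/t})$ fraction of the optimal welfare $V$, where $H=1+\sum_i(1/u_i^*-1)$ and $u^*$ is the optimal utility profile. Its cumulative regret is therefore $\Oh(V\sqrt{HKT})$, which is at most $\Oh(\sqrt{VKT})$. We prove that both rates are optimal up to universal constants for every profile with $V\le1/2$, even among algorithms that know the profile in advance.
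\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and observes a random reward whose mean depends on the arm. Her regret after $T$ rounds is the expected reward she has lost by not always choosing the best arm. The optimal worst-case regret is $\Theta(\sqrt{KT})$~\cite{ACFS02,AB09}.

When the arms are public decisions, each pull affects many people, who need not agree on which arm is best. \citet{HMS21} model this by the multi-agent multi-armed bandit (MA-MAB) problem. There are $N$ agents, and arm $j$ gives agent $i$ a reward with unknown mean $\mu^*_{i,j}$. In each round the learner selects a distribution $p$ over the arms. It is evaluated by its \emph{Nash social welfare} $\nsw(p,\mu^*)=\prod_i\sum_jp_j\mu^*_{i,j}$, and regret is measured against the largest attainable value $V$. Their main theorem bounds the cumulative regret of a UCB variant by $\tOh(\min\{NK,\sqrt NK^{3/2}\}\sqrt T)$. \citet{JNN23} later obtained $\tOh(\sqrt{NKT}+NK)$ with an efficient algorithm, and $\tOh(\sqrt{KT}+N^2K)$ with one that is not known to be efficient.

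The last bound nearly matches the single-agent lower bound for large $T$. Yet bounds of this kind say little about fairness, for two reasons. The first is scale. Suppose that every agent has utility $1/2$ under the optimal distribution. Then $V=2^{-N}$, and even a learner who always gives some agent nothing has regret only $2^{-N}T$. A bound of $\sqrt{KT}$ does not rule out this behavior until $T$ exceeds $4^NK$.

The second reason is that a small total loss is compatible with very unfair individual rounds. Already with one agent, UCB returns to the worst arm infinitely often, and puts all its probability on that arm when it does (see~\cite{LLWY24}). We therefore ask what \emph{fraction} of the optimal welfare a learner can guarantee in \emph{every} round.

\subsection{Our Results}

Let $u_i^*$ be the utility of agent $i$ under an optimal distribution, so that $V=\prod_iu_i^*$. We show that the answer is governed by
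\[
H=1+\sum_{i=1}^N\Big(\frac1{u_i^*}-1\Big)\le\frac1V.
\]
We introduce an algorithm, \alg, that runs in polynomial time and is given neither $T$ nor any information about $u^*$. Let $r^t$ be its regret in round $t$, and let $R^T=\sum_{t\le T}r^t$. Theorem~\ref{thm:main} shows that on every instance,
\[
\E\Big[\sup_{s\ge t}r^s\Big]=\Oh\Big(V\sqrt{HK/t}\Big)
\qquad\text{and}\qquad
\E[R^T]=\Oh\big(V\sqrt{HKT}\big).
\]
Only universal constants are hidden, although they are large. The theorem also has a high-probability form. Since $V\sqrt H\le\sqrt V\le1$, the cumulative bound improves on all of the multi-agent bounds above, and it is exponentially smaller in $N$ whenever $V$ is exponentially small. In the example above, $H=N+1$, so a $1-\varepsilon$ fraction of the optimal welfare is reached and then kept after $\Oh(NK/\varepsilon^2)$ rounds.

Theorem~\ref{thm:lower} gives matching lower bounds separately for each utility profile. For every $K\ge2$ and every profile with $V\le1/2$, the minimax regret over instances with exactly that optimal profile is
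\[
\Theta\Big(V\min\big\{1,\sqrt{HK/t}\big\}\Big)\ \text{in round $t$},
\qquad
\Theta\Big(V\min\big\{T,\sqrt{HKT}\big\}\Big)\ \text{over $T$ rounds}.
\]
The per-round lower bound also applies to a learner who explores freely for $t-1$ rounds. Thus, staying fair while learning costs only a constant factor.

\citet{HMS21} ask how much other fairness guarantees, such as the core, are violated during learning. Our bound implies that from round $t$ onward, every agent receives a $1-\Oh((HK/t)^{1/4})$ fraction of $u_i^*$, and every policy lies in a correspondingly approximate core (Corollary~\ref{cor:fair}). For the individual guarantee, the dependence on $K$ and $t$ is optimal (Proposition~\ref{prop:fair}).

The proofs must overcome three difficulties. First, a multiplicative guarantee requires working with $\log\nsw$, which is not Lipschitz. We use first-order optimality conditions to replace the logarithm by a truncated version. Second, an empirical maximizer favors arms that have been lucky, and a union bound over the arms would lose a logarithmic factor. We penalize abrupt increases in an arm's probability, and show that the cost of this penalty telescopes. Third, the right amount of exploration depends on $H$, which must be estimated from policies that may themselves be poor.

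\subsection{Related Work}

The closest works are those of \citet{HMS21} and \citet{JNN23}. The latter use variance-sensitive confidence intervals and observe that a large Nash product forces the total variance of the rewards to be small. Our Lemma~\ref{lem:variance} is a multiplicative counterpart of this observation. \citet{ZVL24} study the geometric mean instead of the product, for which they obtain cumulative regret $\tOh(K^{2/N}T^{(N-1)/N}+K)$. All of these guarantees are additive and cumulative.

For a single agent, \citet{QJZ23} prove a regret bound of $\Oh(\sqrt{\mu^*(1-\mu^*)KT\log K}+K\log T)$, where $\mu^*$ is the best mean. \citet{LLWY24} study guarantees that hold in every round, and show that phased elimination has per-round regret $\Oh(\sqrt{K\log(K\log(t+1)/\delta)/t})$ with probability $1-\delta$. Their guarantee applies to the arm pulled, whereas ours applies to the distribution from which it is drawn. \citet{ZHZ25} give gap-dependent per-round bounds for Tsallis-INF. For $N=1$, our per-round bound is $\Oh(\sqrt{\mu^*K/t})$.

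Our algorithm builds on logarithmic-barrier exploration, also known as inverse gap weighting~\cite{AL99,FR20}. The idea of controlling regret and coverage of the optimal policy together, by induction over epochs, comes from \citet{AHK14} and \citet{SX22}. \citet{HLLZ26} spell out its consequence for per-round regret with one agent. Avoiding logarithms by summing deviations over geometric scales follows the analysis of MOSS~\cite{AB09}, and our lower bounds use the change-of-measure method of \citet{ACFS02}. What we add is the damping penalty, the multiplicative analysis of the Nash product, and the adaptation to $H$.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. An instance has agents $[N]$, arms $[K]$, and a distribution $D_{i,j}$ on $[0,1]$ with mean $\mu^*_{i,j}$ for each agent $i$ and arm $j$. We write $X^s_{i,j}\sim D_{i,j}$ for the reward of agent $i$ from the $s$-th pull of arm $j$. As in~\cite{HMS21}, all these variables are independent. We regard them as drawn in advance.

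\paragraph{Policies:} A policy is a point $p$ of the probability simplex $\Delta^K$. It gives agent $i$ the utility $u_i(p)=\sum_jp_j\mu^*_{i,j}$.

\paragraph{Nash social welfare:} Let $\nsw(p,\mu)=\prod_i\sum_jp_j\mu_{i,j}$. Fix a maximizer $p^*$ of $\nsw(\cdot,\mu^*)$ and let $V$ be its value. If $V=0$, every policy is optimal, so we assume $V>0$. By strict concavity of the logarithm, the \emph{optimal profile} $u^*=(u_i(p^*))_{i\in[N]}$ does not depend on the choice of $p^*$. Put $b_i=1/u_i^*-1\ge0$ and $H=1+\sum_ib_i$. Then
\[
\max_i\,1/u_i^*\le H\le\prod_i(1+b_i)=1/V.
\]

\paragraph{Algorithms and regret:} In round $t$, an algorithm selects a policy $p^t$ based on the past. It then observes an arm $a^t\sim p^t$ and the $N$ rewards from pulling it. We let $r^t=V-\nsw(p^t,\mu^*)$ and $R^T=\sum_{t=1}^Tr^t$.

\paragraph{Reward estimates:} Let $n_j^t$ be the number of pulls of arm $j$ before round $t$. Once $n_j^t\ge1$, let $\nu_j^t$ be the largest power of two not exceeding $n_j^t$. We use the smoothed estimates
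\[
\tmu_{i,j}(n)=\frac{1+\sum_{s=1}^nX_{i,j}^s}{n+1}\in(0,1],
\qquad
\tmu^t_{i,j}=\tmu_{i,j}(\nu_j^t).
\]

\paragraph{Relative utilities:} For the analysis, define
\[
x_{i,j}=\frac{\mu^*_{i,j}}{u_i^*},\qquad
x_i(p)=\frac{u_i(p)}{u_i^*},\qquad
\tx^t_i(p)=\frac{\sum_jp_j\tmu^t_{i,j}}{u_i^*},\qquad
d_j=\sum_i(1-x_{i,j}).
\]
The derivative of $\log\nsw(\cdot,\mu^*)$ at $p^*$ in the direction of arm $j$ is $-d_j$, so $d_j\ge0$. Hence every policy satisfies
\begin{equation}\label{eq:foc}
\sum_i(1-x_i(p))=\ip pd\ge0,\qquad\text{with equality for }p=p^*.
\end{equation}

\paragraph{Norms and moments:} The letter $C$ denotes a universal constant whose value may change between occurrences, and $z_+=\max\{z,0\}$. For $y\in\bbR^N$, let $\norm y$ be the Euclidean norm and let $\norm y_*=|\sum_iy_i|+\norm y$. For a random variable $Y$, let $\mom Y=(\E|Y|^\beta)^{1/\beta}$. We use the Burkholder--Rosenthal inequality in the following form~\cite{Hit90}: if $(\xi_s)$ is a finite martingale difference sequence for a filtration $(\mathcal F_s)$ and $\beta\ge2$, then
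\begin{equation}\label{eq:rosenthal}
\Big\|\sum_s\xi_s\Big\|_{L^\beta}\le C\beta\bigg(\Big\|\Big(\sum_s\E[\xi_s^2\mid\mathcal F_{s-1}]\Big)^{1/2}\Big\|_{L^\beta}+\Big(\sum_s\E|\xi_s|^\beta\Big)^{1/\beta}\bigg).
\end{equation}

\section{\alg}

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{Number of agents $N$, number of arms $K$}
\KwParam{$\eta=2^{-20}$, $\beps=2^{-51}$}
In epoch $0$, pull each arm $16$ times, and let $\pi^0$ be the uniform policy\;
\For{$\ell=1,2,\dots$}{
  \eIf{$\ell=1$}{$\epsilon_1\gets\beps$\;}{
    $\hH_\ell\gets1+\sum_i\big((\sum_j\pi^{\ell-1}_j\tmu^t_{i,j})^{-1}-1\big)$, where $t$ is the first round of $I_\ell$\;
    $\epsilon_\ell\gets\min\big\{\beps,\ 32\epsilon_{\ell-1},\ (K\hH_\ell/L_\ell)^{1/2}\big\}$\;
  }
  \For{$t\in I_\ell$}{
    Use a policy $p^t$ with full support that satisfies \eqref{eq:approx}\;
  }
  $\pi^\ell\gets\frac1{L_\ell}\sum_{t\in I_\ell}p^t$\;
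}
\caption{\alg}\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} divides time into consecutive epochs $I_0,I_1,\dots$ of lengths $L_\ell=16K\cdot2^\ell$. For $\ell\ge1$ and $t\in I_\ell$, define
\[
m_j^t=1+\sum_{s\in I_{\ell-1}\cup I_\ell,\ s<t}p_j^s,
\qquad
\rho^t(p)=\bigg(\frac1K\sum_j\Big(\frac{L_\ell\,p_j}{m_j^t}\Big)^2\bigg)^{1/2}.
\]
Thus $\rho^t(p)$ is large when $p$ gives some arms far more probability than they have recently received. Note that
\begin{equation}\label{eq:m}
m_j^t\ge1+L_\ell\,\pi_j^{\ell-1}/2.
\end{equation}
In round $t$, the algorithm approximately maximizes the concave function
\[
\Psi^t(p)=\log\nsw(p,\tmu^t)+\frac{\epsilon_\ell}K\sum_j\log p_j-\frac{\eta\epsilon_\ell}2\,\rho^t(p)^2.
\]
The second term forces exploration, and the third damps the response to lucky arms. All that we require of $p^t$ is
\begin{equation}\label{eq:approx}
\ip{\nabla\Psi^t(p^t)}{q-p^t}\le\epsilon_\ell\qquad\text{for all }q\in\Delta^K.
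\end{equation}

Such a policy can be found in time polynomial in $N$, $K$, and $t$. Indeed, $L_\ell\le2t$, $\tmu^t_{i,j}\ge1/t$, and $\epsilon_\ell\ge\min\{\beps,\sqrt{K/L_\ell}\}$. At the exact maximizer $p^\circ$, all partial derivatives of $\Psi^t$ equal $\ip{\nabla\Psi^t(p^\circ)}{p^\circ}\le N+1$. This forces $p_j^\circ\ge\epsilon_\ell/(K(N+1+L_\ell^2))$ for all $j$. On the set of policies obeying this lower bound, $\Psi^t$ is $(\epsilon_\ell/K)$-strongly concave and has a polynomially bounded Hessian. Projected gradient ascent on this set therefore reaches \eqref{eq:approx} in polynomially many steps.

\subsection{Useful Lemmas}

We first replace the relative regret by a convex surrogate. For $z\ge0$, let $h(z)=z^2/(2+2z)$. This function is convex and increasing, and $h(z)/z^2$ is decreasing. These properties and the definition give
\begin{equation}\label{eq:h}
h(z)\le z\le1+2h(z),\qquad h(z+z')\le2h(z)+2h(z'),\qquad\sum_ih(|y_i|)\ge h(\norm y).
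\end{equation}
Define
\[
\Gamma(y)=\sum_i(1-y_i)+h(\norm{y-\one}),\qquad
G(p)=\Gamma(x(p))=\ip pd+h(\norm{x(p)-\one}).
\]
The function $G$ is convex, and both of its terms are nonnegative. The next lemma shows that $G$ controls the regret, and that a policy with small $G$ can be used to estimate $H$.

\begin{lemma}\label{lem:G}
Let $p\in\Delta^K$, $y\in\bbR^N$, and $\kappa\ge G(p)+\norm{y-x(p)}_*$.
\begin{enumerate}
\item[(a)] $\Gamma(y)\ge G(p)/2-\norm{y-x(p)}_*$.
\item[(b)] If $\kappa\le1/40$, then $y_i\ge1/2$ for all $i$, and $\sum_i(1/y_i-1)\le10\kappa$.
\item[(c)] $V-\nsw(p,\mu^*)\le40\,V\,G(p)$.
\item[(d)] Suppose $0<u_i^*y_i\le1$ for all $i$, and let $\hH=1+\sum_i(1/(u_i^*y_i)-1)$. Then $\hH\ge H/(2+2\kappa)$. If $\kappa\le1/40$, then also $\hH\le2H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $e=y-x(p)$ and $z=\norm{x(p)-\one}$.

(a) By \eqref{eq:h}, $h(\norm{y-\one})\ge h(z)/2-\norm e$. By \eqref{eq:foc}, $\sum_i(1-y_i)\ge\ip pd/2-|\sum_ie_i|$. Add the two inequalities.

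(b) Since $h(1/4)=1/40$, we have $z\le1/4$, and hence $z^2\le\frac52h(z)$. Also $\norm e\le1/40$, so $\norm{y-\one}\le1/2$. The identity $1/y_i-1=(1-y_i)+(1-y_i)^2/y_i$ now gives
\[
\sum_i(1/y_i-1)\le\ip pd+\Big|\sum_ie_i\Big|+4z^2+4\norm e^2\le10\kappa.
\]

(c) This is immediate if $G(p)>1/40$. Otherwise, apply (b) with $y=x(p)$ and $\kappa=G(p)$, and use $1-\prod_iy_i\le-\sum_i\log y_i\le\sum_i(1/y_i-1)$.

(d) By \eqref{eq:h}, $y_i\le1+z+\norm e\le2+2\kappa$. The numbers $1/u_i^*-y_i$ are nonnegative, and their sum is $H-1+\sum_i(1-y_i)\ge H-1-\kappa$. Therefore
\[
\hH=1+\sum_i\frac{1/u_i^*-y_i}{y_i}\ge1+\frac{H-1-\kappa}{2+2\kappa}\ge\frac H{2+2\kappa}.
\]
If $\kappa\le1/40$, then (b) gives $\hH=1+\sum_ib_i/y_i+\sum_i(1/y_i-1)\le1+2(H-1)+1/4\le2H$.
\end{proof}

A single badly underestimated utility can make the estimated value of $\log\nsw$ very negative. Its directional derivatives are better behaved. For $z>0$ and $y\in(0,\infty)^N$, define
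\[
\phi(z)=\max_{0<\lambda\le4}(1+\log\lambda-\lambda z),\qquad\Phi(y)=\sum_i\phi(y_i).
\]
The function $\phi$ is convex, nonincreasing, and $4$-Lipschitz. Dropping the constraint $\lambda\le4$ shows that $\phi(z)\le-\log z\le1/z-1$.

\begin{lemma}\label{lem:trunc}
For all $y,y'\in(0,\infty)^N$, we have $\sum_i(y_i'/y_i-1)\ge\Gamma(y)-\Phi(y')$.
\end{lemma}
\begin{proof}
Let $\lambda_i=\min\{4,1/y_i\}$. Then $y_i'/y_i-1\ge\lambda_iy_i'-1\ge\log\lambda_i-\phi(y_i')$. By \eqref{eq:h}, it suffices to show that $\log\lambda_i\ge1-y_i+h(|y_i-1|)$. If $y_i\le1/4$, the right-hand side is at most $5/4<\log4$. Otherwise $\lambda_i=1/y_i$, and
\[
y_i-1-\log y_i=(y_i-1)^2\int_0^1\frac{\tau\,d\tau}{1+\tau(y_i-1)}\ge h(|y_i-1|).\qedhere
\]
\end{proof}

We measure the noise of arm $j$ by $v_j=H+d_j+\sum_ib_ix_{i,j}$. This can be much larger than $H$, but its average under a good policy cannot.

\begin{lemma}\label{lem:variance}
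For every arm $j$, we have $\sum_i\Var(X^1_{i,j})/(u_i^*)^2\le v_j$ and $\max_i\mu^*_{i,j}/(u_i^*)^2\le v_j$. Moreover, $\ip{p^*}v\le2H$, and $\ip pv\le3H+2H\,G(p)$ for every policy $p$.
\end{lemma}
\begin{proof}
Since $\Var(X_{i,j}^1)\le\mu^*_{i,j}(1-\mu^*_{i,j})$, we have
\[
\Var(X^1_{i,j})/(u_i^*)^2\le x_{i,j}(1+b_i-x_{i,j})\le b_ix_{i,j}+1-x_{i,j}.
\]
Summing over $i$ gives the first claim. The second follows from $\mu^*_{i,j}/(u_i^*)^2=x_{i,j}+b_ix_{i,j}$ and $x_{i,j}\le H$. Finally, $\ip pv=H+\ip pd+\sum_ib_ix_i(p)$. At $p^*$ this equals $2H-1$. For general $p$, use $x_i(p)\le2+2h(\norm{x(p)-\one})$, which follows from \eqref{eq:h}.
\end{proof}

We track two kinds of error in the first $n$ pulls of arm $j$:
\[
\zeta_j(n)=\bigg\|\Big(\frac1n\sum_{s=1}^n\frac{X^s_{i,j}-\mu^*_{i,j}}{u_i^*}\Big)_{i\in[N]}\bigg\|_*,
\qquad
\chi_j(n)=\bigg(\sum_{i:\,(n+1)\mu^*_{i,j}>1}x_{i,j}\,\phi\Big(\frac{\tmu_{i,j}(n)}{\mu^*_{i,j}}\Big)\bigg)_+.
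\]
The second measures only underestimation. Smoothing gives it a better moment bound.

\begin{lemma}\label{lem:moments}
For all $j\in[K]$, $n\ge1$, and $\beta\ge2$,
\[
\mom{n\zeta_j(n)}\le C\beta\Big(\sqrt{nv_j}+(H^{\beta-2}nv_j)^{1/\beta}\Big),
\qquad
\mom{\chi_j(n)}\le C\beta\sqrt{v_j/n}.
\]
\end{lemma}
\begin{proof}
Let $F$ be a function of finitely many independent $[0,1]$-valued variables $X_s$ that is $\lambda_s$-Lipschitz in $X_s$. Suppose $\lambda_s\le\lambda$ for all $s$ and $\sum_s\lambda_s^2\Var(X_s)\le\Sigma$. Given the past, the $s$-th difference of the Doob martingale of $F$ is a centered $\lambda_s$-Lipschitz function of $X_s$. Its absolute value is thus at most $\lambda$, and its conditional variance is at most $\lambda_s^2\Var(X_s)$. By \eqref{eq:rosenthal},
\begin{equation}\label{eq:lip}
\mom{F-\E F}\le C\beta\big(\Sigma^{1/2}+(\lambda^{\beta-2}\Sigma)^{1/\beta}\big).
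\end{equation}

The function $F=n\zeta_j(n)$ is $(2/u_i^*)$-Lipschitz in $X^s_{i,j}$. By Lemma~\ref{lem:variance}, we may take $\lambda=2H$ and $\Sigma=4nv_j$. By independence, each of the two terms of the norm defining $F$ has second moment at most $nv_j$, so $\E F\le2\sqrt{nv_j}$. The first bound follows.

Now let $F$ be the sum in the definition of $\chi_j(n)$. For an agent $i$ in this sum, write $\mu=\mu^*_{i,j}$. Convexity gives $\E\,\tau^{X^s_{i,j}}\le1-\mu+\mu\tau$ for $\tau\in(0,1]$, which yields the standard estimate
\[
\E\,\frac1{1+\sum_{s\le n}X_{i,j}^s}=\int_0^1\E\,\tau^{\sum_{s\le n}X^s_{i,j}}\,d\tau\le\int_0^1(1-\mu+\mu\tau)^n\,d\tau\le\frac1{(n+1)\mu}.
\]
Since $\phi(z)\le1/z-1$, we get $\E F\le0$, and so $\chi_j(n)\le|F-\E F|$. The Lipschitz constant of $F$ in $X^s_{i,j}$ is at most
\[
\frac4{(n+1)u_i^*}\le4\sqrt{\frac{\mu}{(n+1)(u_i^*)^2}}\le4\sqrt{v_j/n},
\]
where we used $(n+1)\mu>1$ and Lemma~\ref{lem:variance}. The same lemma allows $\Sigma=16v_j/n$, and \eqref{eq:lip} gives the second bound.
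\end{proof}

The next lemma summarizes all the randomness up to a given epoch in one variable. It is stated in terms of
\[
c_\ell=\frac1K\sum_j\frac{p_j^*}{\pi^\ell_j},
\]
which measures how poorly epoch $\ell$ covers the optimal policy. Note that $c_0=1$.

\begin{lemma}\label{lem:noise}
Fix an epoch $k$ such that $\sigma:=\sqrt{HK/L_k}\le\beps$. There is a random variable $Z\ge3$, with $\mom Z\le C\beta^4$ for all $\beta\ge3$, that has the following property. Put $w_\ell=2^{k-\ell}Z$. Then for all $\ell\in[k]$, $t\in I_\ell$, and $p\in\Delta^K$,
\begin{align}
\norm{\tx^t(p)-x(p)}_*&\le\tfrac14G(p)+\sigma w_\ell\,(1+\rho^t(p)),\label{eq:noise1}\\
\Phi(\tx^t(p^*))&\le\sigma w_\ell\,(1+c_{\ell-1})^{3/5}.\label{eq:noise2}
\end{align}
\end{lemma}
\begin{proof}
Let $\theta=\sigma/H$. Then $\theta H=\sigma\le1/16$ and $K/(\theta L_\ell)=2^{k-\ell}\sigma$.

\medskip\noindent\textbf{Controlling all sample sizes:}
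Fix $j$. Let $n$ range over the powers of two, put $z_n=\theta^2nv_j$, and define
\[
W_j=\sup_n\big(\theta n\zeta_j(n)-z_n\big)_+,
\qquad
Y_j=\sup_n\frac{\chi_j(n)}{\theta v_j(1+1/z_n)^{3/5}}.
\]
Lemma~\ref{lem:moments} gives $\mom{\theta n\zeta_j(n)}\le C\beta(z_n^{1/2}+z_n^{1/\beta})$ for all $\beta\ge2$. If $z_n\le1$, the corresponding term of $W_j$ therefore has $\beta$-th moment at most $(C\beta)^\beta z_n$. If $z_n>1$, we use $(y-z_n)_+\le y^3/z_n^2$ for $y\ge0$, which bounds this moment by $(C\beta)^{3\beta}z_n^{-\beta/2}\le(C\beta)^{3\beta}/z_n$. The $z_n$ form a geometric sequence with ratio $2$, so summing the moments gives $\mom{W_j}\le C\beta^3$. Lemma~\ref{lem:moments} also gives
\[
\mom{Y_j}\le C\beta\sum_n\min\{z_n^{1/10},z_n^{-1/2}\}\le C\beta.
\]

\noindent\textbf{Comparing pulls with probabilities:}
The process $\exp(\frac12\sum_{s<t}p_j^s-n_j^t)$ is a supermartingale starting at $1$, because $e^{a/2}(1-(1-e^{-1})a)\le1$ for $a\in[0,1]$. By the maximal inequality, $Q_j=\sup_t(\frac12\sum_{s<t}p^s_j-n_j^t)\ge0$ satisfies $\Pr[Q_j>y]\le e^{-y}$. Let $U_j=5+2Q_j$. Then $\mom{U_j}\le C\beta$, and after epoch $0$,
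\begin{equation}\label{eq:counts}
m_j^t\le1+2n_j^t+2Q_j\le U_j\nu_j^t.
\end{equation}

Set $Z=3+Z_1+2Z_2$, where
\[
Z_1=\Big(\frac1K\sum_jU_j^2(W_j+1)^2\Big)^{1/2},
\qquad
Z_2=\Big(\sum_j\frac{p_j^*v_j}{2H}\,(U_jY_j)^{5/2}\Big)^{2/5}.
\]
In both expressions, the weights are deterministic and sum to at most $1$. The inequalities of Jensen and Cauchy--Schwarz thus give $\mom Z\le C\beta^4$ for $\beta\ge3$. No independence among $U_j$, $W_j$, and $Y_j$ is needed.

\medskip\noindent\textbf{Error at an arbitrary policy:}
We have
\[
\tmu_{i,j}(n)-\mu^*_{i,j}=\frac{\sum_{s\le n}(X^s_{i,j}-\mu^*_{i,j})}{n+1}+\frac{1-\mu^*_{i,j}}{n+1},
\qquad
\sum_i\frac{1-\mu^*_{i,j}}{u_i^*}=H-1+d_j.
\]
The norm $\norm\cdot_*$ is at most twice the $\ell_1$ norm. Hence, for every power of two $n\ge16$,
\[
\Big\|\Big(\frac{\tmu_{i,j}(n)-\mu^*_{i,j}}{u_i^*}\Big)_i\Big\|_*
\le\zeta_j(n)+\frac{2H}n+\frac{d_j}8
\le\theta v_j+\frac{W_j+1}{\theta n}+\frac{d_j}8.
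\]
Take $n=\nu_j^t$ and average over $j$ with weights $p_j$. By Lemma~\ref{lem:variance}, $\theta\ip pv+\ip pd/8\le3\sigma+G(p)/4$. By \eqref{eq:counts} and Cauchy--Schwarz,
\[
\sum_j\frac{p_j(W_j+1)}{\theta\nu_j^t}
\le\frac K{\theta L_\ell}\cdot\frac1K\sum_jU_j(W_j+1)\frac{L_\ell\,p_j}{m_j^t}
\le2^{k-\ell}\sigma Z_1\rho^t(p).
\]
This proves \eqref{eq:noise1}.

\medskip\noindent\textbf{Error at the optimal policy:}
For each $i$, the weights $p_j^*x_{i,j}$ sum to $1$, and
\[
\tx_i^t(p^*)\ge\sum_{j:\,\mu^*_{i,j}>0}p_j^*x_{i,j}\,\frac{\tmu^t_{i,j}}{\mu^*_{i,j}}.
\]
Apply the convex, nonincreasing function $\phi$ and Jensen's inequality, and sum over $i$. A term with $(\nu_j^t+1)\mu^*_{i,j}\le1$ has $\tmu^t_{i,j}\ge\mu^*_{i,j}$, so it is nonpositive and can be dropped. This gives $\Phi(\tx^t(p^*))\le\sum_jp_j^*\chi_j(\nu_j^t)$.

By \eqref{eq:m} and \eqref{eq:counts}, $1/\nu_j^t\le2U_j/(L_\ell\pi_j^{\ell-1})$. The definition of $Y_j$ and H\"older's inequality now yield
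\begin{align*}
\Phi(\tx^t(p^*))
&\le\sum_jp_j^*\,U_jY_j\,(\theta v_j)^{2/5}\Big(\theta v_j+\frac2{\theta L_\ell\pi_j^{\ell-1}}\Big)^{3/5}\\
&\le(2\sigma)^{2/5}Z_2\,\big(2\sigma+2\cdot2^{k-\ell}\sigma c_{\ell-1}\big)^{3/5},
\end{align*}
where we used $\theta\ip{p^*}v\le2\sigma$. This implies \eqref{eq:noise2}.
\end{proof}

\subsection{Analysis of \alg}

In the next two lemmas, $k$, $\sigma$, $Z$, and $w_\ell$ are as in Lemma~\ref{lem:noise}. Both proofs are deterministic once $Z$ is given. For $\ell\in[k]$, define
\[
A_\ell=\frac1{4L_\ell}\sum_{t\in I_\ell}G(p^t)+\epsilon_\ell c_\ell,
\qquad
B_\ell=\epsilon_\ell+(\sigma w_\ell)^{5/2}\epsilon_\ell^{-3/2}.
\]
The potential $A_\ell$ combines the regret and the coverage of epoch $\ell$. The two terms of $B_\ell$ are the costs of exploring too much and too little. Both $\sigma w_\ell$ and $(\sigma w_\ell)^2/\epsilon_\ell$ are at most $B_\ell$, since $\max\{\tau,\tau^2\}\le1+\tau^{5/2}$ for $\tau=\sigma w_\ell/\epsilon_\ell$.

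\begin{lemma}\label{lem:round}
For all $\ell\in[k]$, $t\in I_\ell$, and $q\in\Delta^K$,
\[
\frac{G(p^t)}4+\frac{\epsilon_\ell}K\sum_j\frac{q_j}{p_j^t}+\frac{\eta\epsilon_\ell}2\rho^t(p^t)^2
\le\Phi(\tx^t(q))+2^{20}B_\ell+\frac{\eta\epsilon_\ell L_\ell^2}K\sum_j\frac{q_jp_j^t}{(m_j^t)^2}.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho^t(p^t)$. Expanding \eqref{eq:approx} gives
\[
\sum_i\Big(\frac{\tx_i^t(q)}{\tx_i^t(p^t)}-1\Big)+\frac{\epsilon_\ell}K\sum_j\frac{q_j}{p_j^t}+\eta\epsilon_\ell\rho^2
\le2\epsilon_\ell+\frac{\eta\epsilon_\ell L_\ell^2}K\sum_j\frac{q_jp_j^t}{(m_j^t)^2}.
\]
By Lemma~\ref{lem:trunc}, Lemma~\ref{lem:G}(a), and \eqref{eq:noise1}, the first sum is at least
\[
\tfrac14G(p^t)-\sigma w_\ell(1+\rho)-\Phi(\tx^t(q)).
\]
To finish, use
\[
\sigma w_\ell\rho\le\frac{\eta\epsilon_\ell}2\rho^2+\frac{(\sigma w_\ell)^2}{2\eta\epsilon_\ell}
\qquad\text{and}\qquad
2\epsilon_\ell+\sigma w_\ell+\frac{(\sigma w_\ell)^2}{2\eta\epsilon_\ell}\le2^{20}B_\ell.\qedhere
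\]
\end{proof}

We apply this lemma twice. Taking $q=p^*$ controls the average over each epoch. Taking $q$ to be a recent average of the algorithm's own policies will then control each round.

\begin{lemma}\label{lem:epoch}
For all $\ell\in[k]$, we have $A_\ell+B_\ell\le C\sigma w_\ell^{10}$.
\end{lemma}
\begin{proof}
We derive a recursion for $A_\ell$, bound $\epsilon_\ell$ from both sides, and then use induction.

\medskip\noindent\textbf{A recursion for the potential:}
Average Lemma~\ref{lem:round} over $t\in I_\ell$ with $q=p^*$. By convexity of $z\mapsto1/z$, the left-hand side is at least $A_\ell$. Since $p_j^t\le1\le m_j^t$, telescoping and \eqref{eq:m} give
\[
\sum_{t\in I_\ell}\frac{p_j^t}{(m_j^t)^2}
\le2\sum_{t\in I_\ell}\Big(\frac1{m_j^t}-\frac1{m_j^t+p_j^t}\Big)
\le\frac4{L_\ell\pi_j^{\ell-1}}.
\]
So the last term of Lemma~\ref{lem:round} averages to at most $4\eta\epsilon_\ell c_{\ell-1}$. By \eqref{eq:noise2} and Young's inequality,
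\[
\Phi(\tx^t(p^*))\le\eta\epsilon_\ell(1+c_{\ell-1})+(\sigma w_\ell)^{5/2}(\eta\epsilon_\ell)^{-3/2}\le\eta\epsilon_\ell c_{\ell-1}+2^{30}B_\ell.
\]
Altogether,
\begin{equation}\label{eq:rec}
A_\ell\le5\eta\epsilon_\ell c_{\ell-1}+2^{31}B_\ell.
\end{equation}

\noindent\textbf{Bounding the exploration rate:}
Let $\ell\ge2$, and let $t$ be the first round of $I_\ell$. Convexity gives $G(\pi^{\ell-1})\le4A_{\ell-1}$, and \eqref{eq:m} gives $\rho^t(\pi^{\ell-1})\le2$. By \eqref{eq:noise1}, Lemma~\ref{lem:G}(d) applies with
\[
p=\pi^{\ell-1},\qquad y=\tx^t(\pi^{\ell-1}),\qquad\kappa=\kappa_\ell:=5A_{\ell-1}+3\sigma w_\ell,
\]
and the quantity $\hH$ there is $\hH_\ell$. As $L_\ell\le L_k$, we obtain
\begin{equation}\label{eq:epslow}
\epsilon_\ell\ge\min\Big\{\beps,\ 32\epsilon_{\ell-1},\ \frac\sigma{\sqrt{2+2\kappa_\ell}}\Big\}.
\end{equation}
If $\kappa_\ell\le1/40$, then $\epsilon_\ell\le\sqrt{2HK/L_\ell}\le\sigma w_\ell$. Otherwise $\epsilon_\ell\le\beps\le40\beps\kappa_\ell$. In either case,
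\begin{equation}\label{eq:epsup}
\epsilon_\ell\le200\beps A_{\ell-1}+\sigma w_\ell.
\end{equation}

\noindent\textbf{Induction:}
Let $M=2^{86}$. We claim that for all $\ell\in[k]$,
\begin{equation}\label{eq:ind}
A_\ell\le M^2\sigma w_\ell^{10}
\qquad\text{and}\qquad
\epsilon_\ell\ge\frac\sigma{2^7Mw_\ell^5}.
\end{equation}
For $\ell=1$, we have $\sigma\le\epsilon_1=\beps\le\sqrt{HK/L_1}\le\sigma w_1$. Thus $B_1\le2\sigma w_1^{10}$, and \eqref{eq:rec} with $c_0=1$ gives $A_1\le2^{33}\sigma w_1^{10}$.

Suppose \eqref{eq:ind} holds for $\ell-1$. Since $w_{\ell-1}=2w_\ell$, we have $A_{\ell-1}\le2^{10}M^2\sigma w_\ell^{10}$, and hence $2+2\kappa_\ell\le2^{14}M^2w_\ell^{10}$. Each of the three terms in \eqref{eq:epslow} is therefore at least $\sigma/(2^7Mw_\ell^5)$, which proves the second part of \eqref{eq:ind}. Combining it with \eqref{eq:epsup} yields
\begin{equation}\label{eq:B}
B_\ell\le200\beps A_{\ell-1}+2^{11}M^{3/2}\sigma w_\ell^{10}.
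\end{equation}
Because $\epsilon_\ell\le32\epsilon_{\ell-1}$, we also have $\epsilon_\ell c_{\ell-1}\le32A_{\ell-1}$. Substituting into \eqref{eq:rec},
\begin{align*}
A_\ell&\le(160\eta+200\cdot2^{31}\beps)A_{\ell-1}+2^{42}M^{3/2}\sigma w_\ell^{10}\\
&\le2^{-11}A_{\ell-1}+\tfrac12M^2\sigma w_\ell^{10}\le M^2\sigma w_\ell^{10}.
\end{align*}
This proves \eqref{eq:ind}. The bound on $B_\ell$ for $\ell\ge2$ follows from \eqref{eq:B}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\alg is horizon-independent and uses time polynomial in $N$, $K$, and $t$ in round $t$. There is a universal constant $C$ such that the following hold on every instance.
\begin{itemize}
\item For every $t$, $\ \E\big[\sup_{s\ge t}r^s\big]\le CV\min\big\{1,\sqrt{HK/t}\big\}$.
\item For every $t$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\nsw(p^s,\mu^*)\ge\Big(1-C\log^{40}(e/\delta)\sqrt{HK/t}\Big)V\qquad\text{for all }s\ge t.
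\]
\item For every $T$, $\ \E[R^T]\le CV\min\big\{T,\sqrt{HKT}\big\}\le C\sqrt{VKT}$.
\end{itemize}
\end{theorem}
\begin{proof}
The running time was established after \eqref{eq:approx}. Fix an epoch $k\ge0$ and let $\sigma=\sqrt{HK/L_k}$. We show that for all $\beta\ge1$,
\begin{equation}\label{eq:epochmax}
\Big\|\max_{t\in I_k}r^t\Big\|_{L^\beta}\le C\beta^{40}V\sigma.
\end{equation}
If $\sigma>\beps$, this follows from $r^t\le V$. Assume $\sigma\le\beps$, which implies $k\ge2$, and take $Z$ from Lemma~\ref{lem:noise}.

Fix $t\in I_k$. Let $q$ be the average of the policies used from the start of epoch $k-1$ through round $t-1$. There are at least $L_k/2$ of them, so $\rho^t(q)\le2$. By convexity and Lemma~\ref{lem:epoch},
\[
G(q)\le4A_{k-1}+8A_k\le C\sigma Z^{10}.
\]
Together with \eqref{eq:noise1}, this gives
\[
\kappa:=G(q)+\norm{\tx^t(q)-x(q)}_*\le C\sigma Z^{10}.
\]
If $\kappa>1/40$, then $r^t\le V\le40V\kappa$. Otherwise, Lemma~\ref{lem:G}(b) and $\phi(z)\le1/z-1$ give $\Phi(\tx^t(q))\le10\kappa$. By Cauchy--Schwarz,
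\[
\frac{L_k^2}K\sum_j\frac{q_jp_j^t}{(m_j^t)^2}\le\rho^t(q)\,\rho^t(p^t)\le\tfrac12\rho^t(p^t)^2+2.
\]
Hence Lemma~\ref{lem:round} yields
\[
\tfrac14G(p^t)\le10\kappa+2^{20}B_k+2\eta\epsilon_k\le C\sigma Z^{10},
\]
and Lemma~\ref{lem:G}(c) converts this into a bound on $r^t$. In both cases $r^t\le CV\sigma Z^{10}$. The variable $Z$ is the same for all $t\in I_k$, so \eqref{eq:epochmax} follows from its moment bound.

Finally, if $t\in I_k$, then $t<2L_k$. Summing \eqref{eq:epochmax} over epoch $k$ and all later epochs gives a geometric series, and so
\[
\Big\|\sup_{s\ge t}r^s\Big\|_{L^\beta}\le C\beta^{40}V\sqrt{HK/t}.
\]
Taking $\beta=1$ and using $r^s\le V$ proves the first claim. Markov's inequality with $\beta=\log(e/\delta)$ proves the second. The third follows by summing the first over $t\le T$ and using $H\le1/V$.
\end{proof}

Because the guarantee is multiplicative, it also protects individual agents and groups. Define the \emph{shortfall} of a policy by $\sh(p)=\max_i(1-u_i(p)/u_i^*)$. It lies in $[0,1]$ by \eqref{eq:foc}. Say that $p$ is in the \emph{$z$-approximate core} if there is no nonempty $S\subseteq[N]$ and policy $q$ such that $(1-z)\frac{|S|}Nu_i(q)>u_i(p)$ for all $i\in S$. The argument for the core below is the usual first-order one~\cite{FMS18}.

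\begin{corollary}\label{cor:fair}
Under \alg, $\E[\sup_{s\ge t}\sh(p^s)]\le C(HK/t)^{1/4}$ for every $t$. Each $p^s$ is in the $\sh(p^s)$-approximate core.
\end{corollary}
\begin{proof}
Let $z=\sh(p)$. Use $1-z\le e^{-z-z^2/2}$ for an agent attaining the shortfall, and $x_i(p)\le e^{x_i(p)-1}$ for the others. By \eqref{eq:foc},
\[
\nsw(p,\mu^*)/V\le e^{-\ip pd-z^2/2}\le1-z^2/4.
\]
Thus $\sh(p^s)\le2\sqrt{r^s/V}$, and the first claim follows from Theorem~\ref{thm:main} and Jensen's inequality. If $S$ and $q$ violated the $z$-approximate core condition for $p$, we would have $x_i(q)>N/|S|$ for all $i\in S$. This contradicts $\sum_ix_i(q)\le N$, which is \eqref{eq:foc}.
\end{proof}

\section{Lower Bound}

The $\Omega(\sqrt{KT})$ lower bound in~\cite{HMS21} uses only one nontrivial agent. To obtain the dependence on $H$, we spread the advantage of a hidden arm over all the agents.

We use the following standard consequence of the chain rule for relative entropy and Pinsker's inequality~\cite{ACFS02,LS20}. Suppose two instances, with expectations $\E_0$ and $\E_j$, differ only in arm $j$. Suppose also that one pull of this arm under the first instance has relative entropy at most $D$ with respect to the second. Then for any algorithm and any $f:\Delta^K\to[0,1]$,
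\begin{equation}\label{eq:pinsker}
\big|\E_jf(p^t)-\E_0f(p^t)\big|\le\sqrt{D\,\E_0[n_j^t]/2}.
\end{equation}
We also use that the relative entropy of $\mathrm{Bernoulli}(a)$ with respect to $\mathrm{Bernoulli}(a')$ is at most $(a-a')^2/(a'(1-a'))$.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, and let $u\in(0,1]^N$ satisfy $V:=\prod_iu_i\le1/2$. Put $H=1+\sum_i(1/u_i-1)$. For every $T$ and every algorithm, which may depend on $u$ and $T$:
\begin{itemize}
\item some instance with optimal profile $u$ has $\E[r^T]\ge\frac1{56}V\min\{1,\sqrt{HK/T}\}$;
\item some instance with optimal profile $u$ has $\E[R^T]\ge\frac1{56}V\min\{T,\sqrt{HKT}\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $b_i=1/u_i-1$ and $b=\sum_ib_i=H-1$. Since $b\ge\log(1/V)\ge\log2$, we have $b\ge H/3$. Set
\[
\gamma=\tfrac14\min\{1,\sqrt{bK/T}\},\qquad\gamma_i=\gamma b_i/b.
\]
All rewards are Bernoulli. In instance $0$, every arm has mean $(1-\gamma_i)u_i$ for agent $i$. Instance $j\in[K]$ is obtained by raising the means of arm $j$ to $u$. That arm then dominates the others, so the optimal profile of instance $j$ is $u$.

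Agents with $u_i=1$ have the same rewards in all instances. We may thus apply \eqref{eq:pinsker} with $D=\sum_{i:\,u_i<1}\gamma_i^2/b_i=\gamma^2/b$. Averaging over $j$ and using concavity of the square root, we get for every $t\le T$
\[
\frac1K\sum_j\E_j[p_j^t]\le\frac1K+\sqrt{\frac{\gamma^2T}{2bK}}\le\frac34.
\]
In instance $j$,
\[
r^t=V\Big(1-\prod_i\big(1-\gamma_i(1-p_j^t)\big)\Big)\ge V\big(1-e^{-\gamma(1-p_j^t)}\big)\ge\frac{V\gamma}2(1-p_j^t).
\]
Therefore $\frac1K\sum_j\E_j[r^t]\ge V\gamma/8\ge\frac1{56}V\min\{1,\sqrt{HK/T}\}$. Taking $t=T$ proves the first claim, and summing over $t\le T$ proves the second.
\end{proof}

The square root lost in passing from welfare to individual utilities is also unavoidable.

\begin{proposition}\label{prop:fair}
Let $N,K\ge2$. For every algorithm and every $t$, some instance with $H\le4$ has $\E[\sh(p^t)]\ge\frac1{64}\min\{1,((K-1)/t)^{1/4}\}$.
\end{proposition}
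\begin{proof}
Give all but two agents the constant reward $1$, and let $\gamma=\frac18\min\{1,((K-1)/t)^{1/4}\}$. The remaining two agents have Bernoulli rewards. In instance $0$, arm $1$ has means $(\frac12,\frac12)$ and every other arm has means $(\frac{1+\gamma}2,\frac{1-\gamma}2)$. Here arm $1$ is optimal, and $\sh(p)=\gamma(1-p_1)$.

Choose $j\ge2$ with $\E_0[n_j^t]\le t/(K-1)$. Form instance $j$ by raising the first mean of arm $j$ to $(1+\gamma+4\gamma^2)/2$. Arm $j$ now dominates every other arm except arm $1$, and
\[
\frac1{1+\gamma+4\gamma^2}+\frac1{1-\gamma}\le2.
\]
So always pulling arm $j$ satisfies the first-order conditions for $\log\nsw$ and is optimal. Considering the first agent shows that $\sh(p)\ge\gamma p_1/2$ in this instance. Both instances have $H\le4$.

We may apply \eqref{eq:pinsker} with $D=20\gamma^4$, which gives $\E_0[1-p_1^t]+\E_j[p_1^t]\ge1/2$. One of these two terms is at least $1/4$, and the corresponding instance has expected shortfall at least $\gamma/8$.
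\end{proof}

\section{Discussion}

For every optimal profile with $V\le1/2$, we have determined the minimax per-round and cumulative regret up to constant factors, and one efficient algorithm attains all of these rates. Several questions remain.

\emph{Constants.} Our parameters were chosen to make the induction easy to verify, and the resulting constants are far too large for practical use. We have also made no attempt to reduce the power of $\log(1/\delta)$ in the high-probability bound.

\emph{Nearly unanimous instances.} Theorem~\ref{thm:main} holds for all $V>0$, but we do not claim that it is tight for each profile as $V\to1$. In that regime, the construction in Theorem~\ref{thm:lower} gives $H-1$ in place of $H$. It would be interesting to match this up to an additive $K/t$ term per round.

\emph{Correlated rewards.} Lemma~\ref{lem:moments} relies on the independence of rewards across agents assumed in~\cite{HMS21}. We do not know the optimal rate for each profile when rewards may be arbitrarily correlated.

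\emph{Fairness.} Proposition~\ref{prop:fair} limits how quickly individual utilities can approach $u^*$. It does not apply to the core, since a policy may be close to the core without being close to $u^*$. Whether an algorithm with our welfare guarantee can approach the core at rate $t^{-1/2}$ remains open.

\end{document}
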